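\documentclass{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tcp}{\Theta_{\mathrm{cp}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Efficiency of moment estimation for OU processes]{The Exact
Efficiency of Moment Estimation for Discretely Observed L\'evy Driven
Ornstein-Uhlenbeck Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M05, 62G20; secondary 60G51}

\begin{abstract}
A stationary Ornstein-Uhlenbeck process is observed at a fixed time
step $h$. Its driving L\'evy process is unknown and has a finite fourth
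moment. We find the exact local asymptotic minimax risk, over
neighborhoods of total variation type, for the mean and variance of the
driving process and for the mean reverting parameter $\lambda$. The
sample mean is optimal unless the driving process is compound Poisson
with drift. In that case the model has hidden log-periodic moment
restrictions, and the sample mean is optimal only if an explicit
sequence of Mellin coefficients vanishes. The supremum of the factors by
which its asymptotic variance can be reduced is exactly
$(\lambda h/2)\coth(\lambda h/2)$. The sample variance and the lag one
autocorrelation are optimal only for Brownian motion with drift.
\end{abstract}

\maketitle

\section{Introduction}
Let $L$ be a L\'evy process, let $\lambda>0$, and let $Y$ be the
stationary Ornstein-Uhlenbeck (OU) process that solves
\[
dY_t=-\lambda Y_t\,dt+dL_{\lambda t}.
\]
We observe $Y_0,Y_h,\dots,Y_{nh}$ with $h$ fixed, and we wish to estimate
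$\theta=(\mu,\sigma^2,\lambda)^T$, where $\mu=\E L_1$ and
$\sigma^2=\Var L_1$. Spiliopoulos \cite{Sp} estimates $\theta$ from the
sample mean, variance and autocorrelations. He proves strong consistency
and asymptotic normality under an exponential moment condition, with no
parametric assumption on $L$. We determine how much these estimators can
be improved when $L$ is still left unspecified.

The sampled process is an autoregression of order one, so one may expect
the answer to be the efficiency bound for an autoregression with an
arbitrary innovation law. Assuming $\E L_1^4<\infty$, we prove that this
is correct, in the local minimax sense of Definition \ref{nbhd}, whenever
$L$ is not a compound Poisson process with drift. For compound Poisson
processes the answer is different. A jump of $L$ is damped by a factor
$e^{-s}$ before it is observed, and $s$ is uniform on $[0,\lambda h]$.
Thus the logarithm of its damped size is uniform modulo $\lambda h$,
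whatever the jump law. This gives infinitely many moment restrictions,
which can be estimated at rate $\sqrt n$ and used as control variates. We
show that, apart from the exact recovery of $\lambda$ and the drift, they
account for all possible improvement (Corollary \ref{exact}).

For the sample mean, Theorem \ref{mean} gives the sharp bound
\[
\sup_L\ \frac{\text{asymptotic variance of the sample mean}}
{\text{local minimax variance for }\mu}
=\frac{\lambda h}{2}\coth\frac{\lambda h}{2}.
\]
In particular, the sample mean can be arbitrarily inefficient when
$\lambda h$ is large, although the observations are then almost
uncorrelated and the model is nonparametric. The two models simulated in
\cite{Sp} fall on opposite sides of the dichotomy. The sample mean is
always optimal in the inverse Gaussian OU model and never optimal in the
gamma OU model.

Section 2 fixes the assumptions and defines the bound. Section 3 proves
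that no estimator does better, and Section 4 constructs estimators that
come arbitrarily close to it. Section 5 compares the bound with the
method of moments and treats the two examples. Section 6 discusses what
remains open.

Let us describe the closest earlier work. Efficient estimation in
autoregressions with unrestricted innovation law is studied by Kreiss
\cite{Kr} and by Schick and Wefelmeyer \cite{SW}. Their lower bounds use
alternatives that need not be sampled OU processes, so they do not apply
to the present, smaller model. For directly observed L\'evy increments,
information bounds are due to Trabs \cite{Tr}, and efficient estimators
to Nickl and Rei\ss\ \cite{NR} and Coca \cite{Co}. As reported in
\cite{NR}, Klaassen and Veerman showed that empirical means are efficient
for infinitely divisible laws with a Gaussian part. The log-periodic
restrictions are absent from those models. For OU processes, Jongbloed
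et al \cite{JMV} and Kurisu \cite{Ku} estimate the L\'evy measure from the
marginal law, and Mai \cite{Mai} estimates $\lambda$ efficiently from high
frequency data. The minimum ratio estimator of \cite{JMV} and Brockwell
et al \cite{BDY} already recovers $\lambda$ exactly for driftless compound
Poisson subordinators. The general link between overidentification and
efficiency gains is explained by Chen and Santos \cite{CS}. To our
knowledge, the exact bound in the OU model, the inefficiency of the sample
mean and the sharp factor above are new.

\section{Assumptions and Preliminary Results}
We take $h=1$; for a general step, replace $\lambda$ by $\lambda h$. Let
$\Theta$ be the set of pairs $\vartheta=(\lambda,\text{law of }L)$ with
$\lambda>0$, $\sigma^2>0$ and $\E L_1^4<\infty$. Let $\Tcp$ be the subset
on which $L$ is compound Poisson with drift. We write $\nu$ for the
L\'evy measure of $L$, and $\nu_+,\nu_-$ for its masses on the two
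half-lines. With $\rho=e^{-\lambda}$ we have
\[
Y_i=\rho Y_{i-1}+\varepsilon_i,
\]
where the $\varepsilon_i$ are independent copies of
$\varepsilon=\int_0^\lambda e^{-s}dL_s$. Let $P$ be the law of
$\varepsilon$, and put
\[
\zeta=\varepsilon-(1-\rho)\mu,\qquad
\sigma_Y^2=\Var Y_0=\sigma^2/2,\qquad v=\E\zeta^2=(1-\rho^2)\sigma_Y^2 .
\]
The L\'evy measure $\Pi$ of $P$ is given by
\begin{equation}\label{Pi}
\int H\,d\Pi=\int\!\int_0^\lambda H(e^{-s}y)\,ds\,\nu(dy),
\end{equation}
and is absolutely continuous. Hence $P$ is absolutely continuous if
$\vartheta\notin\Tcp$ \cite[Theorem 27.7]{Sato}. If $\vartheta\in\Tcp$,
then $P$ is the sum of an absolutely continuous part and one atom of mass
$e^{-\Lambda}$, where $\Lambda=\lambda\nu(\R)$. The law of $Y_0$ is
self-decomposable, so it is always absolutely continuous and unimodal
\cite[Theorems 27.13 and 53.1]{Sato}.

The Fisher information for location of $P$ is
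\begin{equation}\label{J}
J=\sup\{(\E\chi'(\zeta))^2/\E\chi(\zeta)^2:\ \chi\in C_c^1,\
\E\chi(\zeta)^2>0\}\in(0,\infty].
\end{equation}
It does not increase under convolution, and $vJ\geq1$, with equality only
if $P$ is normal; see \cite[Section 4.4]{Hu} for this definition. For a
signed measure $M$, let $\|M\|$ be its total variation norm, and let
$\|M\|_*=\int(1+x^4)|M|(dx)$.

\begin{defi}\label{nbhd}
The neighborhood $U_\delta(\vartheta)$ consists of all
$\vartheta'\in\Theta$ such that $|\lambda'-\lambda|<\delta$ and
$\|P'*\delta_a-P\|_*<\delta$ for some $|a|<\delta$. We write
$\vartheta_n\to\vartheta$ if $\vartheta_n$ eventually lies in each
$U_\delta(\vartheta)$. Fix a bounded, continuous, even loss function
$w\geq0$, nondecreasing on $[0,\infty)$. For $u\in\R^3$ put
\[
R_{n,\delta}(u)=\inf_{T_n}\ \sup_{\vartheta'\in U_\delta(\vartheta)}
\E_{\vartheta'}\,w\big(\sqrt n(T_n-u^T\theta')\big),
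\]
where the infimum is over all estimators based on $Y_0,\dots,Y_n$.
\end{defi}
Here $\delta_a$ is a point mass. The shift is allowed so that the drift
remains unknown in the neighborhood when $P$ has an atom.

Let $L_0^2(P)$ be the space of centered square integrable functions. For
$f\in L^2_0(P)$ put $Df(x)=\E f(\varepsilon+x)$. For a function $H$ with
$H(0)=0$ put
\[
\nabla^kH(x_1,\dots,x_k)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}
H\Big(\sum_{i\in I}x_i\Big),\qquad
\cE(H)=\sum_{k\geq1}\frac1{k!}\int(\nabla^kH)^2d\Pi^{\otimes k}.
\]
The next proposition is the Fock space identity of Last and Penrose
\cite[Theorem 1.1]{LP}, applied to the Poisson process of jumps of $L$.
Adding a jump $y$ at time $s$ adds $e^{-s}y$ to $\varepsilon$.

\begin{prop}\label{fock}
For $f\in L^2_0(P)$, the functions $\nabla^kDf$ are defined
$\Pi^{\otimes k}$-almost everywhere, and
$\cE(Df)=\Var\E[f(\varepsilon)\mid\text{jumps of }L]$. In particular,
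$\cE(Df)=\E f(\varepsilon)^2$ if $L$ has no Gaussian part.
\end{prop}

\begin{defi}
Let $\cH$ be the space of Borel functions $\phi:\R\to\R$ such that
\[
\phi(0)=0,\qquad\phi(\rho x)=\phi(x),\qquad
\int_0^\lambda\phi(\pm e^{-s})\,ds=0,
\]
and $|\phi|_{\cH}^2:=\max_\pm\int_0^\lambda\phi(\pm e^{-s})^2ds<\infty$.
\end{defi}
By (\ref{Pi}), every $\phi$ with $\phi(\rho x)=\phi(x)$ satisfies
\begin{equation}\label{norm}
\int\phi^2d\Pi=\sum_\pm\nu_\pm\int_0^\lambda\phi(\pm e^{-s})^2ds.
\end{equation}

\begin{lem}\label{periodic}
If $\vartheta\in\Tcp$ and $\phi\in\cH$, then $\int\phi\,d\Pi=0$ and
$\cE(\phi)\leq e^{6\Lambda}\nu(\R)|\phi|_{\cH}^2$.
\end{lem}
\begin{proof}
The first claim follows from (\ref{Pi}). For the second, fix
$y_1,\dots,y_j$, and split $[0,\lambda]^j$ according to which coordinate
is smallest. Where $s_1$ is smallest, substitute $s_i=s_1+t_i$ for
$i\geq2$, and enlarge the range of each variable to $[0,\lambda]$. Since
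$\int_0^\lambda\phi(e^{-s_1}z)^2ds_1\leq|\phi|_{\cH}^2$ for every $z$,
\[
\int_{[0,\lambda]^j}\phi\Big(\sum_ie^{-s_i}y_i\Big)^2ds
\leq j\lambda^{j-1}|\phi|_{\cH}^2 .
\]
Thus $\int\phi(\sum_{i\in I}x_i)^2d\Pi^{\otimes k}\leq
|I|\Lambda^{k-1}\nu(\R)|\phi|_{\cH}^2$. Apply the Cauchy-Schwarz
inequality to the $2^k-1$ nonempty sets $I$, and use
$\sum_I|I|=k2^{k-1}$. This gives the claim, because
\[
\sum_{k\geq1}\frac{(2^k-1)(2\Lambda)^{k-1}}{(k-1)!}
=2e^{4\Lambda}-e^{2\Lambda}\leq e^{6\Lambda}.\qedhere
\]
\end{proof}

We can now define the bound. For $u\in\R^3$ let
\[
\psi_u=\frac{u_1\zeta}{1-\rho}+\frac{2u_2(\zeta^2-v)}{1-\rho^2},\quad
g_u(x)=\frac{u_1x}{1-\rho}+\frac{2u_2x^2}{1-\rho^2},\quad
r=\Big(0,\frac{2\rho\sigma^2}{1-\rho^2},-\frac1\rho\Big)^T.
\]
We regard $\psi_u$ as a function of $\varepsilon$, so that
$D\psi_u=g_u$. With $1/\infty=0$, put
\begin{equation}\label{V}
V(u)=\begin{cases}
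\E\psi_u^2+\dfrac{(1-\rho^2)(u^Tr)^2}{vJ},&\vartheta\notin\Tcp,\\[2ex]
\inf_{\phi\in\cH}\cE(g_u-\phi),&\vartheta\in\Tcp.
\end{cases}
\end{equation}

Let $\hat\mu$ be the sample mean, $\hat\gamma(\cdot)$ the sample
autocovariance, and $\hat\rho=\hat\gamma(1)/\hat\gamma(0)$. The moment
estimator of \cite{Sp} based on the first lag is
$\hat\theta_n=(\hat\mu,2\hat\gamma(0),-\log\hat\rho)^T$. Throughout,
estimators are given arbitrary values where their formulas are undefined.
In expansions under $\vartheta_n$, all parameters are those of
$\vartheta_n$.

\begin{prop}\label{mom}
Under any $\vartheta_n\to\vartheta$ we have
$\hat\theta_n-\theta_n=n^{-1}\sum_i\Psi_i+o_P(n^{-1/2})$, where
\[
u^T\Psi_i=\psi_u(\varepsilon_i)+u^Tr\,(Y_{i-1}-\mu)\zeta_i/\sigma_Y^2 .
\]
Moreover, $\sqrt n\,u^T(\hat\theta_n-\theta_n)$ converges in law to
$N(0,V_0(u))$, where
\[
V_0(u)=\E\psi_u^2+(1-\rho^2)(u^Tr)^2 .
\]
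\end{prop}
\begin{proof}
Let $m_n=n^{-1}\sum_i(Y_{i-1}-\mu)\zeta_i$. Average the identity
$Y_i-\mu=\rho(Y_{i-1}-\mu)+\zeta_i$, its square, and its product with
$Y_{i-1}-\mu$. Up to errors $O_P(1/n)$ this gives
\[
(1-\rho)(\hat\mu-\mu)=\frac1n\sum_i\zeta_i,\quad
(1-\rho^2)\hat\gamma(0)=\frac1n\sum_i\zeta_i^2+2\rho m_n,\quad
\hat\gamma(1)=\rho\hat\gamma(0)+m_n,
\]
and the expansion follows. The two terms of $u^T\Psi_i$ are uncorrelated
martingale differences. Along $\vartheta_n$, the first four moments of
$\zeta$ converge and $\zeta^4$ is uniformly integrable. Hence the
martingale central limit theorem applies.
\end{proof}

\begin{rem}
The estimator of $\lambda$ in \cite{Sp} that fits several lags is no
better. By Bartlett's formula its asymptotic variance does not depend on
$L$. It is therefore at least the Gaussian information bound
$e^{2\lambda}-1=V_0(0,0,1)$.
\end{rem}

\section{The Lower Bound}
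In Lemmas \ref{tangent} and \ref{paths} we assume the following.
\begin{enumerate}
\item[(A)] $L=L'+C$, where $L'$ and $C$ are independent L\'evy processes,
and $C$ is compound Poisson with a L\'evy measure $\eta$ equivalent to
Lebesgue measure on $\X$. Here either $\X=\R\setminus\{0\}$, or
$\X=(0,\infty)$ and $L$ is a subordinator.
\end{enumerate}
This assumption is removed in Theorem \ref{lower}. For bounded Borel $b$
put
\[
Ab(\varepsilon)=\E\Big[\sum_{s\leq\lambda,\ \Delta C_s\neq0}b(\Delta C_s)
-\lambda\int b\,d\eta\ \Big|\ \varepsilon\Big].
\]
Let $\cT$ be the closure in $L_0^2(P)$ of the linear space of these
functions.

\begin{lem}\label{tangent}
If $f\in L_0^2(P)$ is orthogonal to $\cT$, then $Df$ agrees almost
everywhere on $\X$ with an element of $\cH$. If $\nu$ has infinite mass
on each half-line contained in $\X$, then $\cT=L^2_0(P)$.
\end{lem}
\begin{proof}
The product of $|f(\varepsilon)|$ and the number of jumps of $C$ in
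$[0,\lambda]$ is integrable. Mecke's formula therefore gives
$\int\!\int_0^\lambda\E|f(\varepsilon+e^{-s}y)|\,ds\,\eta(dy)<\infty$ and
\[
0=\E[f\,Ab]=\int b(y)\int_0^\lambda Df(e^{-s}y)\,ds\,\eta(dy).
\]
The image of $ds\,\eta(dy)$ under $(s,y)\mapsto e^{-s}y$ has a positive
continuous density on $\X$, so $Df$ is locally integrable on $\X$. The
inner integral is then continuous in $y$. As $b$ is arbitrary, it
vanishes for every $y\in\X$. Differentiation in $\log|y|$ gives
$Df(\rho y)=Df(y)$ almost everywhere. Also $Df\in L^2(\Pi)$ by
Proposition \ref{fock}. The first claim now follows from (\ref{norm}).

If the masses are infinite, (\ref{norm}) forces $Df=0$ almost everywhere
on $\X$. The measure $\Pi$ is absolutely continuous and carried by $\X$,
so every $\nabla^kDf$ vanishes $\Pi^{\otimes k}$-almost everywhere. By
Proposition \ref{fock}, $\E[f(\varepsilon)\mid\text{jumps of }L]=0$. If
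there is no Gaussian part, this says that $f=0$.

Otherwise, let $B\sim N(0,c)$ be the Gaussian part of $\varepsilon$. The
law of $\varepsilon-B$ is absolutely continuous. Hence $\E f(x+B)$
converges absolutely and vanishes for $x$ in a set of positive measure.
So the two-sided Laplace transform of $f(z)e^{-z^2/(2c)}$ converges on an
interval and, by analyticity, vanishes there. Again $f=0$.
\end{proof}

Consider a path $\vartheta_t$ in $\Theta$, defined for $t$ near $0$, with
$\vartheta_0=\vartheta$. Let $q_t$ be its transition kernel, and let $F$
be the stationary law at $t=0$. We call the path \emph{smooth with score}
$S$ if $\lambda_t$ is differentiable at $0$, $\|P_t-P\|_*\to0$, and the
laws $F(dy)q_t(y,dy')$ are differentiable in quadratic mean at $t=0$ with
score $S$. Dots denote derivatives at $t=0$.

We shall use the fact that differentiability in quadratic mean is
preserved under a measurable map, the new score being the conditional
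expectation of the old one \cite{LY}.

\begin{lem}\label{paths}
{\rm(i)} For every bounded $b$ there is a smooth path with
$\lambda_t=\lambda$ and score $Ab(\varepsilon_1)$.

{\rm(ii)} Suppose that $L'=L''+G$ with independent summands, where $G$ is
a gamma process with L\'evy density $3e^{-\beta x}/(\lambda x)$. Then
there are $\ell,f_0\in L_0^2(P)$, with $\E\ell^2=J$, such that the
following holds. For every $\alpha\in\R$ and bounded $b$ there is a smooth
path with $\dot\rho=-\alpha\lambda\rho$ and score
\[
\dot\rho\,(Y_0-\mu)\ell(\varepsilon_1)+\alpha f_0(\varepsilon_1)
+Ab(\varepsilon_1).
\]
\end{lem}
\begin{proof}
Suppose that the intensity of a finite Poisson process is multiplied by
$1+tb$, with $b$ bounded. The likelihood ratio is
$e^{-t\int b}\prod(1+tb)$, where the integral is against the intensity
and the product is over the points. By dominated convergence this family
is differentiable in quadratic mean, with score $\sum b-\int b$. To prove
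(i), replace $\eta$ by $(1+tb)\eta$. Then $P_t\to P$ in total variation
and the fourth moments converge, so $\|P_t-P\|_*\to0$.

For (ii), let $\tilde L^t$ be the process just constructed, and let
$a=1+\alpha t$. Take $\lambda_t=a\lambda$ and $L^t_s=\tilde L^t_{s/a}$.
The innovation is then $\int_0^\lambda e^{-as}d\tilde L^t_s$. For
$0<a<2$, the contribution of $G$ has L\'evy density
\[
\frac3{\lambda x}\int_0^\lambda e^{-\beta e^{as}x}ds
=\frac3xe^{-\beta e^{2\lambda}x}
+\frac3\lambda\int_0^\lambda\!\int_{as}^{2\lambda}
\beta e^ze^{-\beta e^zx}\,dz\,ds .
\]
(Decompositions of this kind are used for simulation in \cite{QDZ}.)
So this contribution has the law of
\[
\xi_0+\beta^{-1}\sum_{j\geq1}\xi_j\exp\{-as_j-(2\lambda-as_j)y_j\}.
\]
Here $\xi_0$ has a fixed gamma density $p$ with shape parameter $3$. The
points $(s_j,y_j,\xi_j)$ form an independent Poisson process on
$[0,\lambda]\times[0,1]\times(0,\infty)$ with finite intensity
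$3\lambda^{-1}(2\lambda-as)e^{-\xi}$. This is the intensity at $t=0$
multiplied by $1-t\alpha s/(2\lambda-s)$.

Let $\omega$ consist of $Y_0\sim F$, these points, and the paths of $L''$
and $C$ on $[0,\lambda]$. By the first paragraph, the likelihood ratio
$z_t(\omega)$ is differentiable in quadratic mean, with a score $\dot z$.
Moreover $Y_1=\xi_0+d_t(\omega)$, where $d_t$ is differentiable in $L^2$
under the law at $t=0$. Let $k_t(\omega,y)=\sqrt p\,(y-d_t(\omega))$.
Since $\sqrt p$ is absolutely continuous with square integrable
derivative,
\[
\big\|k_t-k_0+(d_t-d_0)(\sqrt p)'(\cdot-d_0)\big\|_{L^2(dy)}
\leq|d_t-d_0|\,\epsilon(d_t-d_0),
\]
where the function $\epsilon$ is bounded and tends to $0$ at $0$. The
variables $(d_t-d_0)^2/t^2$ are uniformly integrable. Hence $k_t$ is
differentiable in $L^2$, jointly in $(\omega,y)$. Now use the identity
\[
\sqrt{z_t}\,k_t-k_0=(\sqrt{z_t}-1)k_t+(k_t-k_0)
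\]
and $\|k_t\|_{L^2(dy)}=1$. They show that the law of $(\omega,Y_1)$ is
differentiable in quadratic mean, with score
$\dot z-\dot d\,(p'/p)(\xi_0)$.

The variable $\dot d$ equals $\dot\rho Y_0$ plus $\alpha$ times a fixed
variable that does not involve $Y_0$. Likewise, $\dot z$ equals the
compensated sum in the definition of $Ab$ plus $\alpha$ times such a
variable. Conditioning on $(Y_0,\varepsilon_1)$ gives the stated score,
with $\ell(\varepsilon)=-\E[(p'/p)(\xi_0)\mid\varepsilon]$; the term
$\dot\rho\mu\ell$ is absorbed into $\alpha f_0$. Integration by parts
gives $\E\chi(\zeta)\ell(\varepsilon)=\E\chi'(\zeta)$ for
$\chi\in C_c^1$, so $\E\ell^2=J$ by (\ref{J}). Finally, the same argument
without the term $\rho_tY_0$ in $d_t$ shows that $P_t\to P$ in total
variation. The fourth moments converge, so $\|P_t-P\|_*\to0$.
\end{proof}

From now on, $Z$ is a standard normal variable.

\begin{lem}\label{lan}
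Let a smooth path have a nonzero score
$S=\dot\rho(Y_0-\mu)\ell(\varepsilon_1)+f(\varepsilon_1)$, with
$\ell,f\in L^2_0(P)$. For all estimators $T_n$ and all small $t_0>0$,
\[
\liminf_n\sup_{|t|<t_0}\E_{\vartheta_t}w\big(\sqrt n(T_n-u^T\theta_t)\big)
\geq\E w(sZ),\qquad
s^2=\frac{(\E\psi_uf+\dot\rho\,u^Tr)^2}
{\E f^2+\dot\rho^2\sigma_Y^2\E\ell^2}.
\]
\end{lem}
\begin{proof}
Under $F(dy)q_t(y,dy')$, the variable $Y_1-\rho Y_0-(1-\rho)\mu$ has mean
$(1-\rho_t)(\mu_t-\mu)$, variance $v_t+O(t^2)$, and a bounded fourth
moment. We may therefore differentiate its first two moments, and we get
$(1-\rho)\dot\mu=\E\zeta f$ and $\dot v=\E\zeta^2f$. Since
$\sigma^2=2v/(1-\rho^2)$, it follows that
$u^T\dot\theta=\E\psi_uf+\dot\rho\,u^Tr$. Thus
$s^2=(u^T\dot\theta)^2/\E S^2$. By the H\'ajek-Le Cam minimax theorem
\cite[Theorem 3.11.5]{VW}, it remains to prove local asymptotic normality
with information $\E S^2$. We give the standard argument.

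The stationary laws converge weakly as $t\to0$. They are unimodal and
absolutely continuous, so their densities converge almost everywhere, and
hence in $L^1$. The likelihood ratio of $Y_0$ is therefore negligible.

Let $t_n=t/\sqrt n$, $S_i=S(Y_{i-1},Y_i)$ and
$W_i=2\{(dq_{t_n}/dq_0)^{1/2}(Y_{i-1},Y_i)-1\}$. Differentiability in
quadratic mean gives $n\E(W_1-t_nS_1)^2\to0$. The quantity
$-\E[W_1\mid Y_0]$ is the squared Hellinger distance between the two
transition laws. Hence $n\E[W_1\mid Y_0]\to-t^2\E[S^2\mid Y_0]/4$ in
$L^1$. Orthogonality of martingale differences and the ergodic theorem
now give
\[
\sum_iW_i=t_n\sum_iS_i-\frac{t^2}4\E S^2+o_P(1),\qquad
\sum_iW_i^2=t^2\E S^2+o_P(1),
\]
and $\max_i|W_i|=o_P(1)$. Therefore
\[
2\sum_i\log(1+W_i/2)=t_n\sum_iS_i-\frac{t^2}2\E S^2+o_P(1).
\]
The martingale central limit theorem completes the proof.
\end{proof}

\begin{thm}\label{lower}
For every $\vartheta\in\Theta$, $u\in\R^3$ and $\delta>0$,
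\[
\liminf_{n\to\infty}R_{n,\delta}(u)\geq\E w\big(\sqrt{V(u)}\,Z\big).
\]
If $L$ is a subordinator, or $\E e^{M|L_1|}<\infty$ for some $M>0$, or
both, then the bound still holds when the alternatives are required to
have the same properties.
\end{thm}
\begin{proof}
We may assume that $V(u)>0$. Take $\X=(0,\infty)$ if $L$ is a
subordinator, and $\X=\R\setminus\{0\}$ otherwise. For $\tau>0$, let $C$
be an independent compound Poisson process with L\'evy density
$\tau e^{-|x|}$ on $\X$. We shall construct points
$\vartheta^\tau=(\lambda,L^\tau)$ that satisfy (A) and
$\|P^\tau-P\|_*\to0$ as $\tau\to0$. For small $\tau$, every smooth path
through $\vartheta^\tau$ stays in $U_\delta(\vartheta)$ for small $t$.
So Lemma \ref{lan}, applied at $\vartheta^\tau$, bounds
$\liminf_nR_{n,\delta}(u)$ from below.

Suppose first that $\vartheta\in\Tcp$, and let $L^\tau=L+C$. The added
innovation is zero with probability tending to one, and its fourth moment
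tends to zero. Hence $\|P^\tau-P\|_*\to0$. At $\vartheta^\tau$, let $f$
be the projection of $\psi_u$ on $\cT$. By Lemma \ref{tangent}, applied
to $\psi_u-f$, there is $\phi\in\cH$ with $Df=g_u-\phi$ almost everywhere
on $\X$. Neither $g_u$ nor $\cH$ depends on $\tau$, and
$\Pi^\tau\geq\Pi$. Proposition \ref{fock} therefore gives
\[
\E f^2=\cE^\tau(g_u-\phi)\geq\cE(g_u-\phi)\geq V(u).
\]
Use the paths of Lemma \ref{paths}(i) with $Ab\to f$. Then
$s^2\to\E f^2$ in Lemma \ref{lan}, which proves the bound.

Now suppose that $\vartheta\notin\Tcp$. Let $G$ and $G'$ be further
independent gamma processes as in Lemma \ref{paths}, with
$\beta=1/\tau$. Put $L^\tau=L+C+G$ if $L$ is a subordinator, and
$L^\tau=L+C+G-G'$ otherwise. The added innovation tends to zero in $L^4$,
and $P$ is absolutely continuous. Hence $\|P^\tau-P\|_*\to0$. At
$\vartheta^\tau$, Lemma \ref{tangent} gives $\cT=L_0^2(P^\tau)$. In Lemma
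\ref{paths}(ii) we may thus choose $\alpha$ so that
$\dot\rho=u^Tr/(\sigma_Y^2J)$, and then let $\alpha f_0+Ab\to\psi_u$, with
all quantities taken at $\vartheta^\tau$. This gives
$s^2\to V^\tau(u)$. Since $J^\tau\leq J$ and the first four moments
converge, $\liminf_{\tau\to0}V^\tau(u)\geq V(u)$.

All the processes used above inherit from $L$ the two properties in the
last assertion.
\end{proof}

\section{Improved Estimators and Their Asymptotic Properties}
Let $\vartheta\in\Tcp$, let $x_0$ be the location of the atom of $P$, and
let $X_i=\varepsilon_i-x_0$. We first recover the $X_i$ from the data.

\begin{lem}\label{recover}
If $\vartheta\in\Tcp$, then almost surely
\begin{equation}\label{test}
(Y_{i+2}-Y_{i+1})^2=(Y_{i+1}-Y_i)(Y_{i+3}-Y_{i+2})
\end{equation}
holds if and only if $X_{i+1}=X_{i+2}=X_{i+3}=0$. In that case
\[
\rho=\frac{Y_{i+2}-Y_{i+1}}{Y_{i+1}-Y_i},\qquad x_0=Y_{i+1}-\rho Y_i .
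\]
If $\vartheta\notin\Tcp$, then almost surely {\rm(\ref{test})} never holds.
\end{lem}
\begin{proof}
Take $i=0$, and let $y=Y_0-x_0/(1-\rho)$. The difference of the two sides
of (\ref{test}) is a polynomial in $(y,X_1,X_2,X_3)$. It vanishes when
$X_1=X_2=X_3=0$, and the formulas for $\rho$ and $x_0$ then hold because
$y\neq0$ almost surely. At $(0,X_1,0,0)$, $(0,0,X_2,0)$ and $(y,0,0,X_3)$
the polynomial equals $(1-\rho)X_1^2$, $X_2^2$ and $(1-\rho)yX_3$,
respectively.

Condition on the set of $j$ with $X_j\neq0$. Then $y$ and the nonzero
$X_j$ have a joint density. If the set is nonempty, the polynomial is not
identically zero in these variables, so it is almost surely nonzero.
Outside $\Tcp$, the vector $(Y_0,\dots,Y_3)$ has a density.
\end{proof}

Thus on $\Tcp$ the data determine $\lambda$, $x_0$ and all the $X_i$,
except on an event of probability at most
$(1-e^{-3\Lambda})^{\lfloor n/3\rfloor}$.

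We work in the Banach algebra of finite signed measures, so that products
and power series below refer to convolution. The law of $X_i$ is
$Q=\exp\Xi$, where $\Xi=\Pi-\Lambda\delta_0$, and $Q^{-1}=\exp(-\Xi)$. If
$\vartheta_n\to\vartheta\in\Tcp$, then $P_n$ eventually has an atom, and
the shift in Definition \ref{nbhd} must carry it to $x_0$. Hence
$\vartheta_n\in\Tcp$ eventually, and $\|Q_n-Q\|_*\to0$.

We need a consistent preliminary estimator of $Q^{-1}$, but no rate. Let
$N=\lfloor\sqrt n\rfloor$. Form $\tilde Q$ from the empirical law of
$X_1,\dots,X_N$ by spreading the mass of each nonzero point uniformly over
an interval of length $N^{-1/2}$ centered at it. Kernel estimators are
$L^1$ consistent for every density \cite{De}, so
$\E\|\tilde Q-Q\|\to0$ under $Q$. The same holds under $Q_n$, because by
coupling the expectation changes by at most $\|Q_n-Q\|$.

Fix a sequence $\pi_j$ dense in the nonnegative integrable functions, and
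let $\Xi^{(j)}=\pi_j\,dx-(\int\pi_j)\delta_0$. Let $\Xi^\circ$ minimize
$\|\exp\Xi^{(j)}-\tilde Q\|$ over $j\leq n$, and put
$W=\exp(-\Xi^\circ)$. The exponential and inversion are continuous, so
$\|W-Q^{-1}\|\to0$ in probability.

Let $R_i=W\delta_{X_i}-\delta_0$, $n'=n-N$ and
$k_n=\lceil\log_2n\rceil$. For bounded $\phi\in\cH$ define
\[
C_n(\phi)=\int\phi\,d\Xi^\circ+\sum_{k=1}^{k_n}\frac{(-1)^{k-1}}k
\binom{n'}k^{-1}\sum_{N<i_1<\dots<i_k\leq n}
\int\phi\,d(R_{i_1}\cdots R_{i_k}),
\]
and let $f_\phi(x)=\int\phi(x+z)Q^{-1}(dz)$. Influence functions of this
form are familiar from \cite{Co,Tr}. The use of $U$-statistics of growing
order to remove the bias of a preliminary estimator is in the spirit of
Robins et al \cite{RLTV}.

\begin{lem}\label{ustat}
Let $\vartheta_n\to\vartheta\in\Tcp$. Let $\phi=\phi_n$ be bounded by $1$
and belong to the space $\cH$ of $\lambda_n$. Then, under $\vartheta_n$,
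\[
C_n(\phi)=\frac1n\sum_{i=1}^nf_\phi(X_i)+o_P(n^{-1/2}),\qquad
\E f_\phi(X_1+x)=\phi(x)\quad\text{for all }x.
\]
\end{lem}
\begin{proof}
The second identity follows from $Q_nQ_n^{-1}=\delta_0$. In particular,
$f_\phi(X_1)$ is centered. Condition on $X_1,\dots,X_N$, and put
$R=WQ_n-\delta_0$. With probability tending to one, $\|R\|\leq1/2$ and
$\|W\|\leq c:=\|Q^{-1}\|+1$. We work on this event. Substituting
$R_i=R+W(\delta_{X_i}-Q_n)$ gives
\[
C_n(\phi)=\int\phi\,d\Xi^\circ+\sum_{j=0}^{k_n}\int\phi\,d(A_jU_j),\qquad
A_j=W^j\sum_{k=j\vee1}^{k_n}\frac{(-1)^{k-1}}k\binom kjR^{k-j}.
\]
Here $U_0=\delta_0$, and $U_j$ is the average of
$\prod_{i\in I}(\delta_{X_i}-Q_n)$ over the subsets $I$ of
$\{N+1,\dots,n\}$ of size $j$.

The measure $A_0$ is within $1/n$ of $\log(\delta_0+R)$, and this
logarithm equals $\Xi_n-\Xi^\circ$. Indeed, the Fourier transforms of
the last two measures are continuous logarithms of the same function, and
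both vanish at $0$. So the term $\int\phi\,d\Xi^\circ$ and the term $j=0$
add up to $\int\phi\,d\Pi_n+O(1/n)$. This is $O(1/n)$ by Lemma
\ref{periodic}.

Next, $A_1$ is within $2c/n$ of $W(\delta_0+R)^{-1}=Q_n^{-1}$. So the term
$j=1$ equals $(n')^{-1}\sum_{i>N}f_\phi(X_i)+O(1/n)$. This differs from
the average over all $i\leq n$ by $o_P(n^{-1/2})$.

For $j\geq2$ we have $\|A_j\|\leq c^j2^{j+1}$. The $j$th term is thus an
average of $\binom{n'}j\geq(n'/j)^j$ orthogonal variables, each bounded
by $2(4c)^j$. Its $L^2$ norm is at most $2(16c^2j/n')^{j/2}$. The sum of
these norms over $2\leq j\leq k_n$ is $O(n^{-1}\log n)$.
\end{proof}

\begin{thm}\label{upper}
For each integer $K\geq1$ there are estimators $\tilde\theta_{n,K}$,
depending only on the data and on $K$, with the following property. For
every $\vartheta\in\Theta$ and $u\in\R^3$ there is a number $V_K(u)$ such
that, under every sequence $\vartheta_n\to\vartheta$,
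\[
\sqrt n\,u^T(\tilde\theta_{n,K}-\theta_n)
\stackrel{\mathfrak D}{\longrightarrow}N(0,V_K(u)).
\]
Moreover, $V_K(u)\leq V_0(u)$ and $\limsup_{K\to\infty}V_K(u)\leq V(u)$.
\end{thm}
\begin{proof}
We use the following regression step twice. Suppose that
$T_n-\theta_n=n^{-1}\sum_i\Psi_i$ and $C_n=n^{-1}\sum_i\Phi_i$, both up to
$o_P(n^{-1/2})$, with square integrable martingale differences $\Psi_i$
and $\Phi_i$. Suppose also that $\hat\Sigma_{12}$ and $\hat\Sigma_{22}$
are consistent for the limits of $\E\Psi\Phi^T$ and $\E\Phi\Phi^T$. Then
\[
T_n-\hat\Sigma_{12}(\hat\Sigma_{22}+K^{-1}I)^{-1}C_n
\]
has an expansion of the same form. Its limiting variance in the direction
$u$ is at most
\begin{equation}\label{ridge}
\min_a\big\{\E(u^T\Psi-a^T\Phi)^2+|a|^2/K\big\},
\end{equation}
evaluated at $\vartheta$, because the limiting coefficient is the
minimizer in (\ref{ridge}).

\emph{First estimator.} Take $T_n=\hat\theta_n$. Fix functions
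$\chi_j\in C_c^2$ that are dense in $C_c^1$ for the norm
$\|\chi\|_\infty+\|\chi'\|_\infty$. Let
$\hat\zeta_i=Y_i-\hat\mu-\hat\rho(Y_{i-1}-\hat\mu)$, and let $C_n$ have
entries $n^{-1}\sum_i(Y_{i-1}-\hat\mu)\chi_j(\hat\zeta_i)$, $j\leq K$. We
have
\[
\hat\zeta_i-\zeta_i=-(\hat\rho-\rho)(Y_{i-1}-\mu)-(1-\hat\rho)(\hat\mu-\mu)
\]
and $n^{-1}\sum_i(Y_{i-1}-\hat\mu)=O_P(1/n)$. By Taylor's formula, the
$j$th entry equals
\[
\frac1n\sum_i(Y_{i-1}-\mu)\{\chi_j(\zeta_i)-\E\chi_j(\zeta)\}
-(\hat\rho-\rho)\sigma_Y^2\,\E\chi_j'(\zeta)+o_P(n^{-1/2}).
\]
By Proposition \ref{mom}, $\Phi_i$ therefore has entries
$(Y_{i-1}-\mu)\tilde\chi_j(\zeta_i)$, where
$\tilde\chi_j(x)=\chi_j(x)-\E\chi_j(\zeta)-x\E\chi_j'(\zeta)$. The two
covariance matrices are $r\,\E\zeta\tilde\chi^T$ and
$\sigma_Y^2\E\tilde\chi\tilde\chi^T$. They involve only $\theta$ and
expectations of bounded Lipschitz functions of $\zeta$. So they are
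estimated consistently from $\hat\theta_n$ and the $\hat\zeta_i$.

Call the resulting estimator $T_n'$. Taking $a=0$ in (\ref{ridge}) bounds
its variance by $V_0(u)$. Now let $a$ have the single nonzero entry
$a_j=-u^Tr/(\sigma_Y^2\E\chi_j'(\zeta))$, where
$\E\chi_j'(\zeta)\neq0$. As $K\to\infty$, the upper limit of the variance
is then at most
\[
\E\psi_u^2+\frac{(u^Tr)^2\Var\chi_j(\zeta)}{\sigma_Y^2(\E\chi_j'(\zeta))^2}.
\]
If $\vartheta\notin\Tcp$, the infimum over $j$ is at most $V(u)$, by
(\ref{J}).

\emph{Second estimator.} If (\ref{test}) holds for some $i$, compute
$\lambda$, $x_0$, the $\varepsilon_i$ and the $X_i$ by Lemma
\ref{recover}. Let $\bar\varepsilon$ and $s^2_\varepsilon$ be the sample
mean and variance of the $\varepsilon_i$, and take
\[
T_n=\big(\bar\varepsilon/(1-\rho),\ 2s_\varepsilon^2/(1-\rho^2),\
\lambda\big)^T .
\]
Let $C_n$ consist of the statistics $C_n(\phi)$ for the $4K$ functions
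\[
1_{\{\pm x>0\}}\cos(2\pi k\log|x|/\lambda),\qquad
1_{\{\pm x>0\}}\sin(2\pi k\log|x|/\lambda),\qquad1\leq k\leq K .
\]
Suppose that $\vartheta\in\Tcp$. Then $u^T\Psi_i=\psi_u(\varepsilon_i)$,
and by Lemma \ref{ustat} the entries of $\Phi_i$ are the $f_\phi(X_i)$.
Along $\vartheta_n$ the functions $f_\phi$ converge boundedly and
pointwise, so the covariances converge. To estimate them, we use sample
covariances with $f_\phi(x)$ replaced by $\int\phi(x+z)W(dz)$. The error
of this replacement is $o_P(1)$, uniformly in $x$.

Call the resulting estimator $T_n''$. For a linear combination $\phi$ of
the functions above, Lemma \ref{ustat} and Proposition \ref{fock} give
\[
\E\{\psi_u(\varepsilon_1)-f_\phi(X_1)\}^2=\cE(g_u-\phi).
\]
As $K$ varies, these combinations are dense in $\cH$. By Lemma
\ref{periodic}, $\cE(g_u-\phi)$ is continuous in $\phi\in\cH$. So
(\ref{ridge}) is at most $\E\psi_u^2\leq V_0(u)$, and it tends to $V(u)$
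as $K\to\infty$.

\emph{Combination.} Let $\hat p$ be the proportion of zeros among the
recovered $X_i$, with $\hat p=0$ if (\ref{test}) never holds. The mass of
the atom of $P_n$ converges to that of $P$, a missing atom being counted
as mass zero. By Lemma \ref{recover}, $\hat p$ therefore converges in
probability to $e^{-\Lambda}$ if $\vartheta\in\Tcp$, and to $0$ otherwise.
Define
\[
\tilde\theta_{n,K}=(1-\hat c)T_n'+\hat c\,T_n'',\qquad
\hat c=\min\{1,(K\hat p-1)_+\}.
\]
If $\vartheta\notin\Tcp$, then $\hat c=0$ with probability tending to
one. If $\vartheta\in\Tcp$, then $\hat c$ converges to a constant, which
equals $1$ once $K\geq2e^\Lambda$. In either case the martingale central
limit theorem applies as in Proposition \ref{mom}. The bounds on $V_K(u)$
follow from those above and the convexity of the variance.
\end{proof}

\begin{cor}\label{exact}
For every $\vartheta\in\Theta$ and $u\in\R^3$,
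\[
\lim_{\delta\to0}\liminf_{n\to\infty}R_{n,\delta}(u)
=\lim_{\delta\to0}\limsup_{n\to\infty}R_{n,\delta}(u)
=\E w\big(\sqrt{V(u)}\,Z\big).
\]
\end{cor}
\begin{proof}
Theorem \ref{upper} holds along every sequence
$\vartheta_n\to\vartheta$. A diagonal argument therefore bounds the second
limit by $\E w(\sqrt{V_K(u)}Z)$. Let $K\to\infty$, and use Theorem
\ref{lower}.
\end{proof}

\section{Efficiency of the Moment Estimators}
We call $u^T\hat\theta_n$ \emph{optimal} at $\vartheta$ if
$V_0(u)=V(u)$. By Proposition \ref{mom}, it then attains the local minimax
risk. We indicate the three coordinate directions by superscripts. Let
$\kappa_4=\int y^4\nu(dy)$. The fourth cumulant of $\varepsilon$ is
$\kappa_4(1-\rho^4)/4$, so
\[
V_0^\mu=\frac{\sigma^2}2\coth\frac\lambda2,\qquad
V_0^{\sigma^2}=(\kappa_4+2\sigma^4)\coth\lambda,\qquad
V_0^\lambda=e^{2\lambda}-1 .
\]

\begin{cor}\label{three}
If $\vartheta\notin\Tcp$, then
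\[
V^\mu=V_0^\mu,\qquad
V^{\sigma^2}=\kappa_4\coth\lambda+2\sigma^4
\Big(1+\frac{\coth\lambda-1}{vJ}\Big),\qquad
V^\lambda=\frac{e^{2\lambda}-1}{vJ}.
\]
If $\vartheta\in\Tcp$, then $V^\lambda=0$ and
$V^{\sigma^2}\leq\kappa_4\coth\lambda+2\sigma^4$. Each of the estimators
$2\hat\gamma(0)$ and $-\log\hat\rho$ is optimal if and only if $L$ is a
Brownian motion with drift.
\end{cor}
\begin{proof}
Evaluate (\ref{V}), taking $\phi=0$ on $\Tcp$. Outside $\Tcp$ we have
$vJ=1$ exactly when $P$ is normal, that is, when $\nu=0$.
\end{proof}

It remains to study the sample mean on $\Tcp$. Put
$\omega_k=2\pi k/\lambda$ and
\[
M_k^\pm=\int_{\pm y>0}|y|^{1+i\omega_k}\nu(dy),\qquad
\Delta=\sum_\pm\frac2{\lambda\nu_\pm}\sum_{k\geq1}
\frac{|M_k^\pm|^2}{1+\omega_k^2},
\]
where a half-line with $\nu_\pm=0$ is left out of the sum.

\begin{thm}\label{mean}
{\rm(i)} Let $\vartheta\in\Tcp$. Then $0\leq V_0^\mu-V^\mu\leq\Delta$, and
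the sample mean is optimal if and only if $M_k^+=M_k^-=0$ for all
$k\geq1$. If all jumps have the same sign, then also
$V_0^\mu-V^\mu\geq e^{-6\Lambda}\Delta$.

{\rm(ii)} For every $\lambda>0$,
\[
\sup_{L:\,(\lambda,L)\in\Theta}\frac{V_0^\mu}{V^\mu}
=\frac\lambda2\coth\frac\lambda2 .
\]
The supremum is approached by Poisson processes whose intensity tends to
zero.
\end{thm}
\begin{proof}
Let $g(x)=x/(1-\rho)$. Since $\nabla^kg=0$ for $k\geq2$, we have
\begin{equation}\label{gain}
V_0^\mu-V^\mu=\sup_{\phi\in\cH}\Big\{2\int g\phi\,d\Pi-\cE(\phi)\Big\}.
\end{equation}
By (\ref{norm}), the functions
$(\lambda\nu_\pm)^{-1/2}1_{\{\pm x>0\}}|x|^{i\omega_k}$, $k\neq0$, form an
orthonormal basis of the complexification of $\cH$ in $L^2(\Pi)$. By
(\ref{Pi}),
\[
\int_{\pm x>0}g(x)|x|^{i\omega_k}\Pi(dx)=\pm\frac{M_k^\pm}{1+i\omega_k}.
\]
Let $\phi^*$ be the projection of $g$ on $\cH$ in $L^2(\Pi)$, taken to be
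zero on a half-line that has no mass. Parseval's identity gives
$\int(\phi^*)^2d\Pi=\Delta$.

Since $\cE(\phi)\geq\int\phi^2d\Pi$, the supremum in (\ref{gain}) is at
most $\Delta$. If $\Delta>0$, optimizing over multiples of $\phi^*$ shows
that it is at least $\Delta^2/\cE(\phi^*)$. This is positive by Lemma
\ref{periodic}. If all jumps have the same sign, that lemma and
(\ref{norm}) give $\cE(\phi^*)\leq e^{6\Lambda}\Delta$. This proves (i).

The Cauchy-Schwarz inequality gives
$|M_k^\pm|^2\leq\nu_\pm\int_{\pm y>0}y^2\nu(dy)$. Hence
\[
\Delta\leq\frac{2\sigma^2}\lambda\sum_{k\geq1}\frac1{1+\omega_k^2}
=\frac{\sigma^2}\lambda\Big(\frac\lambda2\coth\frac\lambda2-1\Big)
=V_0^\mu-\frac{\sigma^2}\lambda .
\]
Thus $V^\mu\geq\sigma^2/\lambda$ on $\Tcp$. Elsewhere $V^\mu=V_0^\mu$, so
the upper bound in (ii) follows. For $\nu=a\delta_1$, the inequality in
the last display is an equality, and $e^{-6\Lambda}=e^{-6a\lambda}\to1$ as
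$a\to0$. By (i), $V^\mu/\sigma^2\to1/\lambda$.
\end{proof}

\begin{rem}
The number $\sigma^2/\lambda$ is the asymptotic variance of
$L_{\lambda n}/(\lambda n)$, which could be computed from a continuous
record. In the extreme case the log-periodic restrictions therefore
recover the whole loss that the sample mean suffers from discrete sampling.
\end{rem}

\subsection{Gamma OU model}
Here $\nu(dy)=abe^{-by}dy$ on $(0,\infty)$, so $\sigma^2=2a/b^2$ and
$M_k^+=ab^{-1-i\omega_k}\Gamma(2+i\omega_k)\neq0$. The sample mean is
therefore never optimal, even though the competing estimators do not use
the parametric form of $\nu$. Since
$|\Gamma(2+i\omega)|^2=(1+\omega^2)\pi\omega/\sinh(\pi\omega)$, we get
\[
e^{-6a\lambda}\Delta\leq V_0^\mu-V^\mu\leq\Delta
=\frac{\sigma^2}\lambda\sum_{k\geq1}
\frac{2\pi^2k/\lambda}{\sinh(2\pi^2k/\lambda)}.
\]
The simulations in \cite{Sp} have $a=32$, and $\lambda h$ equal to $0.05$
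or $0.5$. For these values the relative gain over the sample mean is
positive but smaller than $10^{-15}$, so it has no practical importance.
The gain for $\sigma^2$ is substantial. We have $\kappa_4=6\sigma^4/a$,
and Corollary \ref{three} shows that $V_0^{\sigma^2}/V^{\sigma^2}$ exceeds
$7.6$ and $1.9$, respectively.

\subsection{Inverse Gaussian OU model}
Here $L$ is a subordinator whose L\'evy density is proportional to
$y^{-3/2}(1+b^2y)e^{-b^2y/2}$. Its mass is infinite, so the sample mean is
optimal for all parameter values. The density is also positive, so (A)
holds at $\vartheta$ itself, and $\cT=L_0^2(P)$. By Lemmas \ref{paths}(i)
and \ref{lan}, the lower bound $V_0^\mu$ already follows from paths through
$\vartheta$ along which $\lambda$ is constant. Thus even knowledge of
$\lambda$ does not help in estimating $\mu$.

\section{Discussion and Future Work}
We have found the local minimax risk for $(\mu,\sigma^2,\lambda)$ at every
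nondeterministic driving process with a finite fourth moment. Outside the
compound Poisson class, the continuous time structure gives no locally
uniform gain over a general autoregression. Inside that class, the gain is
described exactly by a projection on log-periodic functions.

Three questions are not settled here. First, the estimators of Theorem
\ref{upper} approach the bound as $K\to\infty$, and we have not given a
data-driven choice of $K$ that attains it. Second, formula (\ref{V})
determines the possible gain for $\sigma^2$ at each compound Poisson
process, but we have not computed its supremum. Third, the neighborhoods of
a process outside $\Tcp$ allow the addition of small gamma processes. Prior
knowledge that excludes these, such as finite activity on one half-line
only, may lead to a different bound.

\end{document}
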